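# Approximating the inner endpoints in the symmetric interval eigenvalue problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how accurately one can compute the least possible value of the $k$th largest eigenvalue of a symmetric interval matrix. For $k\ge2$ this is a nonconvex NP-hard problem. We give a deterministic algorithm that determines the value up to $\varepsilon$ times the spectral radius of the (nonzero) radius matrix, in time $2^{O(k^2/\varepsilon)}$ times a polynomial. Hence, for fixed $k\ge2$, a mid+rad error of order $1/\log n$ is attainable in polynomial time. Under the exponential time hypothesis, no error of smaller order is. The algorithm extends to convex sets of matrices of norm at most one given by a linear optimization oracle. In that model we prove unconditionally that the exponent $k^2/\varepsilon$ is optimal.

**Keywords:** Interval matrix, Eigenvalue bounds, Approximation scheme, Semidefinite programming, Exponential time hypothesis

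**MSC:** 15A18, 65G40, 68Q17, 90C26

## 1 Introduction

This paper concerns the endpoints of the eigenvalue ranges of a symmetric interval matrix other than the two extremal ones. We begin with notation.

For symmetric $A^c,A^\Delta\in\mathbb Q^{n\times n}$ with $A^\Delta\ge0$ entrywise, put
$$\mathbf A^S:=\{A=A^T:\ |A-A^c|\le A^\Delta\}.$$
Eigenvalues are ordered as $\lambda_1\ge\dots\ge\lambda_n$. On $\mathbf A^S$, the $k$th one fills an interval with endpoints
$$\underline\lambda_k:=\min_{A\in\mathbf A^S}\lambda_k(A),\qquad \overline\lambda_k:=\max_{A\in\mathbf A^S}\lambda_k(A).$$

We write $\rho$ for the spectral radius, $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $\langle A,B\rangle:=\operatorname{tr}(A^TB)$. The all-ones matrix and vector are $E$ and $\mathbf 1$. The semidefinite order is $\preceq$, and $M=M_+-M_-$ is the splitting of a symmetric matrix into its positive and negative spectral parts. A *density matrix* is a positive semidefinite matrix of trace one.

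Hladík [1] studied the approximability of $\overline\lambda_1$ and $\underline\lambda_n$. He found the absolute and relative errors uninformative and introduced the *mid+rad error*: $\lambda^0$ approximates $\lambda$ with mid+rad error $\varepsilon$ if
$$|\lambda^0-\lambda|\le\varepsilon\,(\rho(A^c)+\rho(A^\Delta)).$$

We ask which mid+rad error is attainable in polynomial time for the *inner* endpoints $\underline\lambda_2,\underline\lambda_3,\dots$, with the index fixed. Negating the matrix, this also covers $\overline\lambda_{n-1},\overline\lambda_{n-2},\dots$ The inequality $\underline\lambda_k>0$ says that every realization of $\dot x=Ax$ has at least $k$ unstable modes.

The following is known.

- The two extremal endpoints are attained at vertex matrices [2]. In particular,
$$\overline\lambda_1=\max_{z\in\{\pm1\}^n}\lambda_1\big(A^c+\operatorname{diag}(z)A^\Delta\operatorname{diag}(z)\big).\tag{1}$$
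- Computing $\underline\lambda_1$ is a semidefinite program; see [5].
- Since $\|A-A^c\|\le\rho(A^\Delta)$ on $\mathbf A^S$, Weyl's inequality gives every endpoint with mid+rad error $1/2$. Further enclosures appear in [3].
- Endpoints on the boundary of the union of all the eigenvalue ranges can be found by enumerating $O(3^n)$ submatrices [4]. That method does not guarantee the other endpoints.
- It is NP-hard to decide whether a rectangular interval matrix contains a matrix $B$ of rank at most one [6]. Passing to $\left(\begin{smallmatrix}0&B\\B^T&0\end{smallmatrix}\right)$ shows that deciding $\underline\lambda_2\le0$ is NP-hard.
- There are global methods for optimizing a chosen eigenvalue over a box, designed for a small number of parameters [7, 8].

We know of no earlier polynomial time approximation scheme for $\underline\lambda_k$ with $k\ge2$. The table summarizes the resulting picture for fixed $k\ge 2$ and the mid+rad error. ETH denotes the exponential time hypothesis.

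| | polynomial with factor | NP-hard with factor | not polynomial under ETH with factor |
|---|---|---|---|
| $\underline\lambda_k$ | $a/\log n$, any $a>0$ | $n^{-\delta}$, any $\delta>0$ | $o(1/\log n)$ |
| $\overline\lambda_k$ | $1/2$ | $1/30$ | $1/30$ |

The first row is our contribution. The second follows quickly from known results, and is included to show that the two ends of one eigenvalue range behave differently.

The closest algorithmic precedent is the work of Karnin et al. [9] on finding a hyperplane far from a finite set of points. We borrow from it the idea of running a perceptron-type iteration and branching over the information that is missing. Here the corrections come from dual solutions of semidefinite programs. Their number is bounded independently of both $n$ and $\rho(A^c)$.

**Computational model.** Except in Section 5, we work on a Turing machine, and $L$ is the bit size of the input. We use two numerical tools. One is the ellipsoid method for convex optimization to a prescribed accuracy [11, Ch. 4]. The other is [12, Thm. 2]: given a rational symmetric $M$ and a rational $\delta\in(0,1]$, one can compute in polynomial time a rational orthogonal $U$ such that the off-diagonal part of $U^TMU$ has Frobenius norm at most $\delta$.

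## 2 Radius approximation error

Our algorithm meets a requirement stricter than the mid+rad error.

**Definition 2.1.** Let $A^\Delta\ne0$. A number $\lambda^0$ approximates $\lambda$ with *radius error* $\varepsilon$ if $|\lambda^0-\lambda|\le\varepsilon\rho(A^\Delta)$.

**Theorem 2.2.** *There is a deterministic algorithm that, given $\mathbf A^S$ with $A^\Delta\neq0$, an index $2\le k\le n$ and a rational $\varepsilon\in(0,1]$, computes in time $2^{O(k^2/\varepsilon)}L^{O(1)}$ a rational matrix $A\in\mathbf A^S$ and $\lambda^0\in\mathbb Q$ such that*
$$\lambda^0-\varepsilon\rho(A^\Delta)\ \le\ \underline\lambda_k\ \le\ \lambda_k(A)\ \le\ \lambda^0 .$$

From now on, $r:=k-1$. By the Courant–Fischer theorem,
$$\lambda_k(A)\le\lambda_1(A-WW^T)\qquad\text{for all }W\in\mathbb R^{n\times r}.\tag{2}$$
For fixed $W$ the right-hand side is convex in $A$, so the task is to find a suitable $W$.

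We need three lemmas. The first will show that the midpoint provides a starting point at a bounded distance from a suitable $W$. The second half of its proof is a Procrustes estimate familiar from low-rank optimization; cf. [13].

**Lemma 2.3.** *Let $M,M_0$ be symmetric, each with at most $r$ positive eigenvalues, and let $V_0\in\mathbb R^{n\times r}$ satisfy $V_0V_0^T=(M_0)_+$. Then there is $V\in\mathbb R^{n\times r}$ with $VV^T=M_+$ and*
$$\|V-V_0\|_F^2\le2r\|M-M_0\|.$$

*Proof.* Put $H:=M_+-(M_0)_+$. Then
$$\langle H,M-M_0\rangle=\|H\|_F^2+\langle M_+,(M_0)_-\rangle+\langle (M_0)_+,M_-\rangle\ge\|H\|_F^2 .$$
Since $H$ has rank at most $2r$, the left-hand side is at most $\sqrt{2r}\,\|H\|_F\|M-M_0\|$. Hence $\|H\|_F^2\le2r\|M-M_0\|^2$.

Take any $V\in\mathbb R^{n\times r}$ with $VV^T=M_+$. By the polar decomposition, after multiplying $V$ on the right by an orthogonal matrix we may assume that $V_0^TV$ is symmetric positive semidefinite. Put $D:=V-V_0$ and $S:=V+V_0$. Then $2H=DS^T+SD^T$, the matrix $S^TD$ is symmetric, and $S^TS-D^TD=4V_0^TV\succeq0$. Therefore
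$$2\|H\|_F^2=\langle D^TD,S^TS\rangle+\operatorname{tr}\big((S^TD)^2\big)\ge\|D^TD\|_F^2\ge\|D\|_F^4/r .$$
The two estimates give $\|D\|_F^4\le4r^2\|M-M_0\|^2$. ∎

The second lemma is the main step. It gives a correction of $W$ that is described by $O(mr)$ bits and makes progress proportional to $m$. The target is $2V$ rather than $V$, which makes the progress linear in the accuracy $\eta$.

Let $\mathcal Z_m$ be the set of integer $m\times r$ matrices $Z$ with $\sum_{i,j}|Z_{ij}|\le2mr$. Counting signs and absolute values separately,
$$|\mathcal Z_m|\le2^{mr}\binom{3mr}{mr}\le16^{mr}.\tag{3}$$

**Lemma 2.4.** *Let $X=\sum_j\xi_ju_ju_j^T$ be a density matrix, with $u_1,\dots,u_n$ orthonormal and $\xi_1\ge\dots\ge\xi_n$. Put $U_m:=(u_1,\dots,u_m)$. Let $h>0$ and $\eta:=rh^2$. If $V,W\in\mathbb R^{n\times r}$ satisfy $\langle VV^T-WW^T,X\rangle\ge\eta$, then there are $m\in\{1,\dots,n\}$ and $Z\in\mathcal Z_m$ such that*
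$$\|2V-(W+hU_mZ)\|_F^2\le\|2V-W\|_F^2-\tfrac34m\eta .$$

*Proof.* Put $D:=2V-W$. The hypothesis reads $\|X^{1/2}V\|_F^2\ge\|X^{1/2}W\|_F^2+\eta$, whence
$$\|X^{1/2}D\|_F\ge2\|X^{1/2}V\|_F-\|X^{1/2}W\|_F\ge\|X^{1/2}V\|_F\ge\sqrt\eta .$$
Thus $\langle DD^T,X\rangle\ge\eta$. With $\xi_{n+1}:=0$, the matrix $X$ is the convex combination of the matrices $\frac1mU_mU_m^T$ with weights $m(\xi_m-\xi_{m+1})$. So $\|U_m^TD\|_F^2\ge m\eta$ for some $m$.

Put $Y:=U_m^TD/h$ and $q:=mr$, so that $\|Y\|_F\ge\sqrt q$. Obtain $Z$ by rounding each entry of $\sqrt q\,Y/\|Y\|_F$ to a nearest integer. By the Cauchy–Schwarz inequality, $\sum|Z_{ij}|\le q+q/2$, so $Z\in\mathcal Z_m$. Moreover,
$$\|Y-Z\|_F\le(\|Y\|_F-\sqrt q)+\tfrac12\sqrt q .$$
Consequently,
$$\|D\|_F^2-\|D-hU_mZ\|_F^2=h^2\big(\|Y\|_F^2-\|Y-Z\|_F^2\big)\ge h^2\big(\sqrt q\,\|Y\|_F-\tfrac q4\big)\ge\tfrac34m\eta .\qquad∎$$

The third lemma supplies $X$. For a density matrix $X$, define
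$$\varphi_W(X):=\min_{B\in\mathbf A^S}\langle B-WW^T,X\rangle=\langle A^c-WW^T,X\rangle-\langle A^\Delta,|X|\rangle ,$$
where $|X|$ is taken entrywise.

**Lemma 2.5.** *Given rational $W$ and $\eta>0$, one can compute in polynomial time a rational $A\in\mathbf A^S$ and a density matrix $X$, together with a rational spectral decomposition of $X$, such that*
$$\lambda_1(A-WW^T)\le\varphi_W(X)+\eta.\tag{4}$$
*The size of the decomposition is polynomial in $L$, the size of $\eta$ and $\log(2+\|W\|_F)$.*

*Proof.* By the minimax theorem,
$$\min_{A\in\mathbf A^S}\lambda_1(A-WW^T)=\max_X\varphi_W(X),$$
where $X$ runs over the density matrices. The left side minimizes a convex function over a box, and the right side maximizes a concave function. We solve both to accuracy $\eta/3$ by the ellipsoid method.

The function $\varphi_W$ is Lipschitz with constant $\|A^c\|_F+\|A^\Delta\|_F+\|W\|_F^2$. Round $X$, apply [12, Thm. 2], discard the off-diagonal part, and project the diagonal onto the probability simplex. With a number of bits as in the statement, these operations change $\varphi_W(X)$ by at most $\eta/3$. ∎

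*Proof of Theorem 2.2.* Scale the input so that $\frac12\le\rho(A^\Delta)\le1$. Choose a power $h$ of $\frac12$ with $\varepsilon/16\le\eta:=rh^2\le\varepsilon/4$, and put $b:=\lceil48r/\eta\rceil$.

*The starting point.* By [12, Thm. 2], compute a matrix $C$ with a rational spectral decomposition and $\|C-A^c\|\le\frac12$. Put $M_0:=C-\lambda_k(C)I$. Let the columns of $V_0$ be the first $r$ unit eigenvectors of $C$, the $j$th multiplied by $\sqrt{\lambda_j(C)-\lambda_k(C)}$. Then $V_0V_0^T=(M_0)_+$. Compute a rational $W_0$ with $\|W_0-2V_0\|_F\le1$.

*The search tree.* A node is a pair $(W,t)$, and the root is $(W_0,0)$. At each node we do the following.

1. Compute $A$ and $X$ by Lemma 2.5, and record $A$ with the value $\nu:=\varphi_W(X)+\eta$.
2. For each $1\le m\le\min(n,b-t)$ and each $Z\in\mathcal Z_m$, create the child $(W+hU_mZ,\ t+m)$. Here $U_m$ consists of the first $m$ eigenvectors of $X$.

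We output the least recorded value $\lambda^0$ and its matrix $A$.

*Running time.* An integer $t$ has at most $2^t$ compositions. By (3), the tree therefore has at most
$$\sum_{t\le b}2^t16^{rt}=2^{O(r^2/\varepsilon)}$$
nodes. At each of them, $\|W-W_0\|_F\le2hrb$. By the last assertion of Lemma 2.5, $W-W_0$ is a sum of at most $b$ matrices of size polynomial in $L$ and $b$. So each node takes time polynomial in $L$ and $b$.

*Correctness.* By (2) and (4), every node satisfies $\underline\lambda_k\le\lambda_k(A)\le\nu$. Since $2\eta\le\varepsilon\rho(A^\Delta)$, it remains to find a node with $\nu\le\underline\lambda_k+2\eta$.

Let $A^*\in\mathbf A^S$ attain $\underline\lambda_k$, and put $M:=A^*-\underline\lambda_kI$. We have $\|A^*-C\|\le\frac32$, so Weyl's inequality gives $\|M-M_0\|\le3$. Lemma 2.3 provides $V$ with
$$A^*\preceq\underline\lambda_kI+VV^T,\qquad\|2V-W_0\|_F\le2\sqrt{6r}+1\le6\sqrt r .$$
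Call a pair $(W,t)$ *good* if
$$\|2V-W\|_F^2\le36r-\tfrac34t\eta .$$
The root is good, and every good pair has $t\le b$. Take a good node with the largest $t$, and suppose that its value exceeds $\underline\lambda_k+2\eta$. Then
$$\underline\lambda_k+\eta<\varphi_W(X)\le\langle A^*-WW^T,X\rangle\le\underline\lambda_k+\langle VV^T-WW^T,X\rangle .$$
Lemma 2.4 yields a good pair $(W+hU_mZ,\ t+m)$. As $t+m\le b$, this pair is a node of the tree, which contradicts the choice of $t$. ∎

**Corollary 2.6.** *For a rational rectangular interval matrix with radius $B^\Delta\ne0$, the least possible value of the $k$th largest singular value can be computed up to $\varepsilon\|B^\Delta\|$ within the same time bound.*

*Proof.* The singular values of $B$ are the leading eigenvalues of $\left(\begin{smallmatrix}0&B\\B^T&0\end{smallmatrix}\right)$. These matrices form a symmetric interval matrix whose radius has spectral radius $\|B^\Delta\|$. ∎

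## 3 Mid+rad approximation error

We now show that the dependence on $\varepsilon$ cannot be improved, even for the more lenient mid+rad error.

We use 3-CNF formulas with $N$ variables, exactly three literals per clause (repetitions allowed), and at most $d$ occurrences of each variable. For a suitable constant $d$, their satisfiability is NP-complete. By the sparsification lemma [10], we may choose $d$ so that ETH also rules out deciding it in time $O(2^{\beta N})$, for some $\beta>0$.

**Theorem 3.1.** *Fix $k\ge2$, and consider approximating $\underline\lambda_k$ with mid+rad error $\varepsilon$.*

1. *For every $a>0$, the error $\varepsilon=a/\log n$ is attainable in polynomial time.*
2. *For every $\delta>0$, attaining $\varepsilon=n^{-\delta}$ is NP-hard.*
3. *Under ETH, no error $\varepsilon(n)=o(1/\log n)$ is attainable in polynomial time.*
4. *Under ETH, no algorithm that receives $\varepsilon$ as input runs in time $O(2^{\gamma k/\varepsilon}L^{O(1)})$, where $\gamma>0$ is a constant independent of $k$.*

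The proof rests on the following reduction. Its clause test, that a signed sum of vectors must not vanish, is in the spirit of the furthest hyperplane problem [9].

**Lemma 3.2.** *There is an absolute rational constant $c\in(0,1]$ with the following property. From a formula as above and an integer $1\le r\le N$, one can construct in polynomial time a symmetric interval matrix of order at most $4dN$ such that $\rho(A^c)+\rho(A^\Delta)\le60dN/r$ and*

- *$\underline\lambda_{r+1}\le0$ if the formula is satisfiable,*
- *$\underline\lambda_{r+1}\ge c$ otherwise.*

*Proof.* Split the variables into $r$ groups of size at most $m:=\lceil N/r\rceil$. The rows and columns are indexed by

- one *anchor* $o_g$ for each group $g$,
- the variables $x$,
- two indices $\ell',\ell''$ for each occurrence $\ell$ of a literal.

The anchor $o_g$ belongs to group $g$, and $\ell',\ell''$ belong to the group of the variable of $\ell$. The six indices arising from a clause form its *block*. Let $\sigma_\ell=1$ for a positive literal and $\sigma_\ell=-1$ for a negative one. The entries $A[u,w]=A[w,u]$ are specified as follows.

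(a) $A[o_g,o_g]=A[x,x]=1$.

(b) If $\ell$ is an occurrence of a variable $x$ of group $g$, then $A[\ell',o_g]=1$ and $A[\ell'',x]=\sigma_\ell$.

(c) The principal submatrix on each block equals $F:=\frac{19}{18}E-6I$.

(d) Every other entry ranges over $[-1,1]$ if its two indices lie in one group, and is $0$ otherwise.

A group has at most $1+m+2dm$ indices, and the absolute row sums of $F$ are below $11$. Bounding spectral radii by row sums gives
$$\rho(A^c)+\rho(A^\Delta)\le2(12+3dm)\le30dm\le60dN/r .$$

*Satisfiable formulas.* Let $z_x\in\{\pm1\}$ be a satisfying assignment, with $1$ meaning true. To the indices of group $g$, assign the following vectors of $\mathbb R^r$:
$$v_{o_g}=v_{\ell'}=e_g,\qquad v_x=z_xe_g,\qquad v_{\ell''}=\sigma_\ell z_xe_g .$$
Their Gram matrix $G$ has rank at most $r$ and satisfies (a), (b) and (d).

Let $G_K$ be its submatrix on the block of a clause $K$. Each true literal contributes some $2e_g$ to the sum of the six vectors, and each false literal contributes $0$. So this sum has norm at least $2$. Write $w\in\mathbb R^6$ as $w=\tau\mathbf 1+y$ with $y\perp\mathbf 1$. Using $\|p+p'\|^2\ge\frac12\|p\|^2-\|p'\|^2$, we get
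$$w^TG_Kw=\Big\|\tau\sum_uv_u+\sum_uy_uv_u\Big\|^2\ge2\tau^2-6\|y\|^2=w^TFw .$$
The blocks are disjoint, so replacing every $G_K$ by $F$ produces $A\in\mathbf A^S$ with $A\preceq G$. Hence $\lambda_{r+1}(A)\le0$.

*Unsatisfiable formulas.* Let $A\in\mathbf A^S$. Declare a variable $x$ of group $g$ true if $A[x,o_g]\ge0$. Some clause $K$ is then false, so
$$\sigma_\ell A[x,o_g]\le0\tag{5}$$
for each literal $\ell$ of $K$, where $x$ is its variable and $g$ its group. Let $B$ be the principal submatrix on the block of $K$, the variables of $K$, and the $s\le3$ anchors of their groups. We claim that $\lambda_{s+1}(B)>0$.

Suppose not. The submatrix on the anchors is $I_s$, so by additivity of inertia its Schur complement in $B$ is negative semidefinite. Let $v_u\in\mathbb R^s$ be the part of row $u$ lying in the anchor columns. Then
$$B[u,w]=v_u^Tv_w-Q[u,w]\qquad\text{with }Q\succeq0 .$$
By (d), $v_u$ is a multiple of $e_g$ when $u$ lies in group $g$.

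Consider a literal $\ell$ of $K$ with variable $x$. We have $0\le Q[x,x]=B[x,o_g]^2-1\le0$. So row $x$ of $Q$ vanishes, and (5) gives $v_x=-\sigma_\ell e_g$. Now (b) yields $v_{\ell'}=e_g$ and $v_{\ell''}=-e_g$. The six vectors of the block thus sum to zero, whence $\mathbf 1^TF\mathbf 1\le0$. But $\mathbf 1^TF\mathbf 1=2$, which proves the claim.

The matrix $B$ has order at most $12$. Conditions (a)–(d) and (5) place it in one of finitely many compact sets, which do not depend on the formula or on $r$. The claim holds throughout these sets, so $\lambda_{s+1}(B)\ge c$ for an absolute rational $c\in(0,1]$. Adding the remaining anchors gives the principal submatrix $B\oplus I_{r-s}$ of $A$. By interlacing, $\lambda_{r+1}(A)\ge c$. ∎

*Proof of Theorem 3.1.* Part 1 follows from Theorem 2.2; when $A^\Delta=0$ it is an ordinary eigenvalue computation.

For the other parts, apply Lemma 3.2 with $r=k-1$, and put $\varepsilon_N:=cr/(200dN)$. A mid+rad error of at most $\varepsilon_N$ means an absolute error below $c/2$, which decides satisfiability. Since $k/\varepsilon_N\le400dN/c$, part 4 holds with $\gamma:=\beta c/(800d)$.

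Appending zero rows and columns preserves $\rho(A^c)$, $\rho(A^\Delta)$ and both alternatives of the lemma. For part 2, pad to an order $n$, polynomial in $N$, with $n^{-\delta}\le\varepsilon_N$.

For part 3, suppose that the algorithm runs in time $O(L^\alpha)$ with $\alpha\ge1$. Pad to order $n=2^{\lceil\beta N/(4\alpha)\rceil}$. Then $\varepsilon(n)=o(1/N)$, so $\varepsilon(n)\le\varepsilon_N$ for large $N$. As $L=O(n^2)$, satisfiability is decided in time $2^{\beta N/2}N^{O(1)}$, contrary to ETH. ∎

For comparison, the upper endpoints admit no approximation scheme unless P = NP. This is a direct consequence of the hardness of the little Grothendieck problem [14].

**Proposition 3.3.** *For each fixed $k\ge1$, approximating $\overline\lambda_k$ with mid+rad error $1/30$ is NP-hard.*

*Proof.* We use the result of [14] in the form given in [15, Thm. 3.1 and Sec. 3.1]. For a rational orthogonal projector $P$ of order $n$, it is NP-hard to distinguish the following cases:

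- $Pz=z$ for some $z\in\{\pm1\}^n$;
- $\|Px\|_1\le0.799\sqrt n\,\|x\|_2$ for all $x$.

Here $0.799$ may be replaced by any constant above $\sqrt{2/\pi}$. In the second case, duality gives $\|Pz\|_2\le0.799\sqrt n$ for all sign vectors $z$.

Take $A^c=P$ and $A^\Delta=E/n$. Orthogonal projectors satisfy $\|P+P'\|\le1+\|PP'\|$. So (1) gives $\overline\lambda_1=2$ in the first case and $\overline\lambda_1\le1.799$ in the second. A direct sum with $2I_{k-1}$ turns this value into $\overline\lambda_k$, and then $\rho(A^c)+\rho(A^\Delta)\le3$. The permitted absolute error is at most $0.1$, which separates the cases. ∎

## 4 Absolute and relative approximation errors

The three other errors considered in [1] do not detect Theorem 2.2. Recall that $\lambda^0$ has *relative error* $\varepsilon$ if $|\lambda^0-\lambda|\le\varepsilon|\lambda|$, and *inverse relative error* $\varepsilon$ if $|\lambda^0-\lambda|\le\varepsilon|\lambda^0|$.

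**Corollary 4.1.** *For fixed $k\ge2$, it is NP-hard to approximate $\underline\lambda_k$ with absolute error $2^n$, with relative error less than $1$, or with inverse relative error $1$.*

*Proof.* Subtract $\frac c2I$ from the matrix of Lemma 3.2 and multiply by $2^{n+2}/c$. Then $|\underline\lambda_k|\ge2^{n+1}$, and the sign of $\underline\lambda_k$ decides satisfiability. Each of the three approximations reveals this sign. ∎

## 5 General convex sets

The proof of Theorem 2.2 uses little about the shape of $\mathbf A^S$. For general convex sets we can determine the dependence on both $k$ and $\varepsilon$.

**Definition 5.1.** Let $\mathcal K$ be a nonempty compact convex set of symmetric $n\times n$ matrices of spectral norm at most one. An *oracle* for $\mathcal K$ returns, for each symmetric $G$, some maximizer of $\langle G,A\rangle$ over $A\in\mathcal K$.

In this section we count oracle calls only.

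**Theorem 5.2.** *Let $2\le k\le n$ and $0<\varepsilon\le1$. Consider approximating $\min_{A\in\mathcal K}\lambda_k(A)$ with absolute error $\varepsilon$, given an oracle for $\mathcal K$.*

1. *A deterministic algorithm does this with $2^{O(k^2/\varepsilon)}\,n$ calls.*
2. *If $\varepsilon\le1/320$ and $n\ge k/\varepsilon$, then every algorithm, even a randomized one with success probability $2/3$, needs in the worst case at least $\frac13\exp\big(\frac{(k-1)^2}{1440\,\varepsilon}\big)$ calls.*

*Proof.* 1. Run the algorithm of Theorem 2.2 without scaling, with $C=0$ and $W_0=0$, and with $\mathcal K$ in place of $\mathbf A^S$ in the definition of $\varphi_W$. Only Lemma 2.5 has to be replaced.

For this, use projected gradient ascent over the density matrices. At the iterate $X_i$, one call gives a minimizer $A_i$ of $\langle A,X_i\rangle$ over $\mathcal K$, and we step in the direction $A_i-WW^T$. These directions have Frobenius norm at most $\Gamma:=\sqrt n+\|W\|_F^2$. With a suitable step size, the standard regret bound [16] gives
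$$\lambda_1\Big(\frac1T\sum_{i\le T}A_i-WW^T\Big)\le\frac1T\sum_{i\le T}\varphi_W(X_i)+O\big(\Gamma/\sqrt T\big).$$
So (4) holds for the average of the $A_i$ and the best $X_i$ after $T=O(\Gamma^2/\eta^2)\le n\,(k/\varepsilon)^{O(1)}$ calls.

2. We follow the usual pattern of oracle lower bounds and hide one point outside a fixed convex set. Put $p:=\lfloor r/(10\varepsilon)\rfloor$, so that $32r\le p\le n$. We work with matrices of order $p$, padded by zeros.

Let $s:=\lfloor r/2\rfloor$. Let $d_1\ge\dots\ge d_p$ consist of $s$ ones, $2(r-s)$ halves, and zeros. Let $\mathcal K_0$ be the convex hull of all symmetric matrices with this spectrum. Every $A\in\mathcal K_0$ has trace $r$. By convexity, its $r$ largest eigenvalues sum to at most $(r+s)/2\le3r/4$. Hence
$$\lambda_k(A)\ge\frac r{4p}\ge\frac52\varepsilon\qquad\text{on }\mathcal K_0 .$$
For an orthogonal projector $P$ of rank $r$, let $\mathcal K_P$ be the convex hull of $\mathcal K_0$ and $P$. The minimum of $\lambda_k$ on $\mathcal K_P$ is $0$.

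Fix an oracle for $\mathcal K_0$. Consider a query $G$ with eigenvalues $g_1\ge\dots\ge g_p$ and orthonormal eigenvectors $w_j$. Put $\pi_j:=w_j^TPw_j\in[0,1]$, so that $\sum_j\pi_j=r=\sum_jd_j$. The oracle for $\mathcal K_P$ can give the same answer as the oracle for $\mathcal K_0$ unless
$$\sum_jg_j\pi_j=\langle G,P\rangle>\max_{A\in\mathcal K_0}\langle G,A\rangle=\sum_jg_jd_j .$$
In that case, summation by parts gives an $m$ with $\sum_{j\le m}\pi_j>\sum_{j\le m}d_j$. This is impossible for $m\le s$ and for $m\ge2r$. For the other $m$, the right-hand side is at least $s+\frac12\ge r/2$. Writing $\Pi$ for the projector onto the span of $w_1,\dots,w_{2r}$, we conclude that
$$\operatorname{tr}(\Pi P)>r/2.\tag{6}$$

Now let $P=OP_0O^T$, with $P_0$ fixed and $O$ Haar distributed on $SO(p)$. The function $f(O):=\|\Pi OP_0\|_F=\sqrt{\operatorname{tr}(\Pi P)}$ is $1$-Lipschitz in the Frobenius norm, and
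$$\mathbb Ef\le\sqrt{2r^2/p}\le\sqrt r/4 .$$
Every $1$-Lipschitz function on $SO(p)$ satisfies $\Pr(f\ge\mathbb Ef+\tau)\le e^{-(p-2)\tau^2/24}$; see [17, Thm. 5.17]. We have $(1/\sqrt2-1/4)^2>1/5$ and $p-2\ge r/(12\varepsilon)$. So for a fixed query, (6) has probability at most
$$\theta:=\exp\big(-r^2/(1440\,\varepsilon)\big).$$

Run an algorithm making at most $T$ calls on $\mathcal K_0$ and on $\mathcal K_P$, with the same random bits. The queries of the first run do not depend on $P$, so the two runs differ with probability at most $T\theta$. No output is correct for both sets, so they must differ with probability at least $1/3$. Hence $T\ge1/(3\theta)$. ∎

## 6 Conclusion

For each fixed $k\ge2$, the endpoint $\underline\lambda_k$ can be approximated in polynomial time with any constant mid+rad error, whereas $\overline\lambda_k$ cannot unless P = NP. Under ETH, the border of polynomial solvability for $\underline\lambda_k$ lies at errors of order $1/\log n$. The constants in the exponent of our algorithm are large, and we make no claim of practical efficiency.

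The dependence on $k$ is settled only in the oracle model. For interval matrices, the best exponent lies between $k/\varepsilon$ (under ETH) and $k^2/\varepsilon$. By Theorem 5.2, an improvement would have to use more about the box than its convexity and its size in the spectral norm.
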